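# Binary Rate Distortion With Binary Side Information: When Symmetric Correlation Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate loss of Wyner-Ziv coding, maximized over the distortion level, for a memoryless binary source with binary side information and Hamming distortion. For a uniform source, we prove that the symmetric channel is the unique worst correlation channel among the nondegenerate channels with a given odds ratio. The largest loss of a uniform source is therefore exactly that of the worst symmetric channel, numerically 0.076 bit, whereas Zamir's general bound is 0.22 bit. Two natural variants of this statement are false. For a uniform source and average crossover probability $1/2-\varepsilon$, the worst loss is asymptotic to $c\varepsilon$ as $\varepsilon\to0$, with $c\approx0.305$ bit, while the symmetric channel loses at most $4\varepsilon^2$ bit. This disproves a claim of Sechelea et al. by an unbounded factor. Also, a biased source can lose strictly more than any uniform source, although its loss stays below 0.1 bit.

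## I. Introduction

An encoder that does not see the decoder's side information generally needs a higher rate than one that does. For a binary pair, this penalty is known explicitly for symmetric correlation and for Z-channel correlation. We ask how large it can be for the remaining channels.

Let $X\sim\mathrm{Bernoulli}(\pi)$, $0<\pi<1$, be a memoryless source, and let the side information $Y$ be the output of
$$p(Y|X)=\begin{bmatrix}1-a&a\\ b&1-b\end{bmatrix}.$$
After relabeling $Y$ we have $a+b\le1$. The channel is *nondegenerate* if $a,b>0$ and $a+b<1$. Its *odds ratio* is then
$$e^{2L}=\frac{(1-a)(1-b)}{ab},\qquad 0<L<\infty .$$
Under Hamming distortion, let $R_{X|Y}(d)$ be the predictive (conditional) rate distortion function and $R_{WZ}(d)$ the Wyner-Ziv function. The *rate loss* is
$$\Delta_\pi(a,b)=\max_d\,[R_{WZ}(d)-R_{X|Y}(d)].$$
We omit the subscript when $\pi=1/2$.

Wyner and Ziv [1] evaluated $R_{WZ}$ for a uniform source with $a=b$. Zamir [2] bounded the loss of every binary source by 0.22 bit, and Deligiannis et al. [3] showed that the Z-channel has no loss. Sechelea, Cheng, Munteanu and Deligiannis [4] treated general $(a,b)$ with $\pi=1/2$. They conjectured that binary auxiliary variables with time sharing attain $R_{WZ}$. On numerical grounds, they stated that the symmetric channel has the highest loss at every fixed average crossover $(a+b)/2$. From this they concluded that the largest loss is
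$$\Delta^*=\max_p\Delta(p,p),$$
for which they reported 0.0765 bit near $p=0.227$. The journal version [5] allows biased sources and again places the maximum at a uniform source with symmetric correlation. We know of no proof that $\Delta^*$ bounds the loss of asymmetric channels.

In this paper we show that the conclusion for uniform sources is true, although the statement from which it was drawn is false. The symmetric channel is worst when the odds ratio is fixed (Theorem 2). When the average crossover is fixed and close to $1/2$, it is far from worst, and we find the exact leading term of the worst loss (Theorem 3). The assumption of a uniform source cannot be removed (Theorem 4). Along the way we confirm the conjecture of [4] and locate the time-sharing segment (Theorem 1).

We use the convex envelope method of Witsenhausen and Wyner [6], from which the conjecture itself follows routinely. Zhou [7] uses a similar posterior description of optimal Wyner-Ziv test channels, and Tang and Chen [8] study binary auxiliaries for the information bottleneck. Our main new step is an extremal inequality for the slope of the time-sharing segment (Lemma 2).

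Logarithms are natural unless bits are indicated. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the binary divergence, and $u*v=u(1-v)+v(1-u)$.

## II. Predictive Coding in Lagrangian Form

For $\lambda>0$, put
$$\delta=\delta(\lambda)=\frac1{1+e^\lambda},\qquad C(\lambda)=\ln(1+e^{-\lambda}),\qquad f_\lambda(t)=\lambda\min(t,1-t)-h(t).$$
A breve denotes the lower convex envelope on $[0,1]$. Since
$$f_\lambda(t)+C(\lambda)=D(\min(t,1-t)\,\|\,\delta),\tag{1}$$
we have $\breve f_\lambda(t)=f_\lambda(\min(t,1-t,\delta))$. Hence
$$\breve f_\lambda(t)\ge-C(\lambda),\qquad \partial_\lambda\breve f_\lambda(t)=\min(t,1-t,\delta),\tag{2}$$
with equality in the first relation for $\delta\le t\le1-\delta$.

Let $w_y=P(Y=y)$ and $e_y=\min_xP(X=x|Y=y)$. An encoder that knows $Y$ optimizes separately for each $y$, so
$$\min_d\,[R_{X|Y}(d)+\lambda d]=H(X|Y)+\sum_yw_y\breve f_\lambda(e_y).\tag{3}$$

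## III. Wyner-Ziv Coding in Lagrangian Form

### A. Expression of the Rate Loss

By [1], $R_{WZ}(d)$ is the minimum of $I(X;U|Y)$ over finite auxiliaries $U\leftrightarrow X\leftrightarrow Y$ and decoders $\hat X(U,Y)$ with distortion at most $d$.

Let $I(t)$ be the mutual information across the correlation channel when its input is $\mathrm{Bernoulli}(t)$. Define
$$\varphi_\lambda(t)=\lambda\min\{t,\ (1-t)a+tb,\ 1-t\}-h(t)+I(t).$$
The three terms in the minimum correspond to the decisions $\hat X=0$, $\hat X=Y$ and $\hat X=1$. They divide $[0,1]$ into a left, a middle and a right *piece*.

With $T=P(X=1|U)$ and the best decoder, the rate plus $\lambda$ times the distortion equals $H(X|Y)+E\varphi_\lambda(T)$. Every finitely supported $T\in[0,1]$ with mean $\pi$ arises from some $U$. Therefore
$$\min_d\,[R_{WZ}(d)+\lambda d]=H(X|Y)+\breve\varphi_\lambda(\pi).\tag{4}$$
An auxiliary is optimal exactly when $T$ is supported on the points where a supporting line of $\breve\varphi_\lambda$ at $\pi$ touches $\varphi_\lambda$. We call these points *contacts*.

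Both rate distortion functions are convex, continuous and nonincreasing, so they are recovered from (3) and (4) by Legendre transformation. This transformation preserves order and additive constants, and so
$$\Delta_\pi(a,b)=\max_\lambda\Gamma(\lambda),\qquad \Gamma(\lambda)=\breve\varphi_\lambda(\pi)-\sum_yw_y\breve f_\lambda(e_y).\tag{5}$$
The maximum exists because $\Gamma$ is continuous, $\Gamma(0+)=0$ and $0\le\Gamma\le C$.

For fixed $\lambda$, $\Gamma$ is continuous in $(a,b)$. A constant upper bound for nondegenerate channels thus extends to all channels. Until the end of Section IV we work with nondegenerate channels.

### B. Expression of the Common Tangents

Put
$$\tau=\frac12\ln\frac{tb}{(1-t)(1-a)},\qquad \kappa=\sqrt{\frac{a(1-b)}{b(1-a)}}.$$
The posterior log-odds of $X$ are $2\tau$ after $Y=0$ and $2(\tau+L)$ after $Y=1$. The middle piece is $-L<\tau<0$. Exchanging $a$ with $b$ and $t$ with $1-t$ maps $(\tau,\kappa)$ to $(-L-\tau,1/\kappa)$. We call this the mirror symmetry.

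Summing over the two values of $Y$ gives
$$F(\tau):=\frac{\varphi_\lambda(t)}{2\sqrt{b(1-a)t(1-t)}}=q(\tau)+\kappa q(\tau+L),$$
where $q(\tau)=\frac\lambda2e^{-|\tau|}+\tau\sinh\tau-\cosh\tau\,\ln(2\cosh\tau)$. The same normalization maps affine functions of $t$ onto $\mathcal V=\operatorname{span}\{\cosh\tau,\sinh\tau\}$.

On each piece,
$$F''-F=\mu_\kappa(\tau):=\operatorname{sech}\tau+\kappa\operatorname{sech}(\tau+L),$$
while $F'$ jumps by $-\kappa\lambda$ at $-L$ and by $-\lambda$ at $0$. Thus $\varphi_\lambda$ is strictly convex on each piece and has two concave corners. Its slope is $-\infty$ at $t=0$ and $+\infty$ at $t=1$. A supporting line therefore has at most one contact per piece, and none at a corner or an endpoint.

Consider the tangent at a middle point $\tau=-z$, $0<z<L$. At $\tau=y>0$, the function $F$ exceeds this tangent by
$$\int_{-z}^y\sinh(y-\tau)\mu_\kappa(\tau)\,d\tau-\lambda\sinh y .$$
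The tangent stays below the graph on the right exactly when $\lambda\le\Lambda(z,\kappa)$, where for $z>0$ and $\kappa\ge0$ we define
$$\Lambda(z,\kappa)=\min_{y>0}\frac1{\sinh y}\int_{-z}^y\sinh(y-\tau)\mu_\kappa(\tau)\,d\tau.\tag{6}$$
By mirror symmetry, it stays below on the left exactly when $\lambda\le\Lambda(L-z,1/\kappa)$.

The $y$-derivative of the expression minimized in (6) is $(\sinh y)^{-2}\int_{-z}^y\sinh\tau\,\mu_\kappa\,d\tau$. The last integral increases from a negative value to $+\infty$. So the minimizer $y$ is unique and smooth in $(z,\kappa)$, and it satisfies
$$\int_{-z}^y\psi\,\mu_\kappa\,d\tau=\Lambda(z,\kappa)\,\psi(0)\qquad\text{for all }\psi\in\mathcal V.\tag{7}$$
Since $\mu_\kappa(\tau)\le\mu_\kappa(-\tau)$ for $\tau\ge0$, we have $y\ge z$. For $\kappa=0$ we get $y=z$ and
$$\Lambda(z,0)=2z.\tag{8}$$
By (6), both partial derivatives of $\Lambda$ are positive, and $\Lambda\to0$ as $z\to0$. By (7) with $\psi=\cosh$, $\Lambda\to\infty$ as $\kappa\to\infty$.

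There is consequently a unique $z_c\in(0,L)$ with
$$\Lambda(z_c,\kappa)=\Lambda(L-z_c,1/\kappa)=:\lambda_c.$$
We call $\lambda_c$ the *critical slope*. It does not depend on $\pi$, and (8) gives $\lambda_c>L$. Let $t_c$ correspond to $\tau=-z_c$. There are three cases.

- If $\lambda>\lambda_c$, no supporting line touches the middle piece.
- If $\lambda=\lambda_c$, the tangent at $t_c$ has three contacts $t_-<t_c<t_+$.
- If $\lambda<\lambda_c$, the tangent at $t_c$ is a supporting line whose only contact is $t_c$. Hence no supporting line touches both outer pieces.

### C. Tightness of the Binary Auxiliary Bound

As in [4], let $R_{bound}$ be the lower convex envelope of the rates attained with binary $U$.

**Theorem 1.** *For a nondegenerate channel and any $\pi$, $R_{WZ}=R_{bound}$.*

*If $\pi=1/2$ and $a\le b$, then $R_{WZ}$ has exactly one linear segment in $[0,(a+b)/2]$. Its slope is $-\lambda_c$, and no single binary $U$ attains any of its interior points. The decoder $\hat X=U$ is optimal at distortions below the segment, and $\hat X=U\vee Y$ is optimal above it.*

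*Proof.* Two values of $T$ attain the envelope in (4). So $R_{bound}$ and $R_{WZ}$ have the same Legendre transform and coincide.

Let $\pi=1/2$ and $a\le b$. Then $\kappa\le1$, so $z_c\ge L/2$. The point $t=1/2$ has $z=\frac12\ln\frac{1-a}b\in(0,L/2]$. It therefore lies in the middle piece, with $t_c\le1/2$.

For $\lambda\ne\lambda_c$ there are at most two contacts. The optimal law of $T$ is then unique, and there is no segment of slope $-\lambda$. The first and third cases above give the stated decoders.

For $\lambda=\lambda_c$, the optimal laws are those on $\{t_-,t_c,t_+\}$ with mean $1/2$. They form a segment whose interior points have three atoms. The distortion is affine along this segment. It is not constant, because the minimum in $\varphi_\lambda$ lies at $t_c$ strictly above its chord from $t_-$ to $t_+$. ∎

## IV. Comparing Channels With the Same Odds Ratio

The symmetric channel with odds ratio $e^{2L}$ has crossover $p=1/(1+e^L)$. We mark its quantities with a subscript $s$. Its critical slope is $\lambda_s=\Lambda(L/2,1)$, and
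$$L<\lambda_s<2L.\tag{9}$$
For the upper bound, take $y=L/2$ in (6) and use $\operatorname{sech}(\tau+L)<\operatorname{sech}\tau$ for $\tau>-L/2$.

We show first that only slopes $\lambda\ge\lambda_c$ matter, and next that $\lambda_c\ge\lambda_s$. At such slopes, the optimal test channel of the symmetric problem can be reused for the asymmetric one.

### A. Location of the Largest Loss

**Lemma 1.** *For every $\pi$, the function $\Gamma$ is nondecreasing on $(0,\lambda_c]$.*

*Proof.* The function $\Gamma$ is Lipschitz. By (2) and (4), its derivative is almost everywhere the distortion of an optimal Wyner-Ziv scheme minus $\sum_yw_y\min(e_y,\delta)$. This is nonnegative when the optimal $T$ is constant.

Otherwise, for $\lambda<\lambda_c$, the two contacts lie in adjacent pieces. By mirror symmetry, take them at $\tau=-z$ in the middle piece and $\tau=y$ in the right piece. Then $\lambda=\Lambda(z,\kappa)\ge2z$. Taking $\psi=\sinh(\tau+z)$ in (7) and reflecting $\tau$ gives
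$$\lambda\sinh z\ge\int_{-y}^{z}\sinh(z-\tau)\operatorname{sech}\tau\,d\tau\ge\Lambda(y,0)\sinh z .$$
Thus $\lambda\ge2y$ as well.

Given $Y=0$, the error probabilities at the two contacts are $1/(1+e^{2z})$ and $1/(1+e^{2y})$. Both are at least $\delta$. Given $Y=1$, the decoder always outputs 1, so its error probability is at least $e_1$. The derivative is again nonnegative. ∎

### B. The Smallest Critical Slope

**Lemma 2.** *Every channel with odds ratio $e^{2L}$ has $\lambda_c\ge\lambda_s$.*

*Proof.* Suppose that $\lambda_c<\lambda_s$. Write $\bar z=L-z$.

*Step 1: an extremal pair.* For $0<z<L$, let $\kappa_\lambda(z)$ solve $\Lambda(z,\kappa)=\lambda$ if $2z<\lambda$, and let it be zero otherwise. This function is jointly continuous, and smooth where positive.

For $L\le\lambda\le\lambda_c$, the product $\kappa_\lambda(z)\kappa_\lambda(\bar z)$ vanishes outside $[L-\lambda_c/2,\lambda_c/2]$. By (9), this interval is a compact subset of $(0,L)$. The maximum of the product over $z$ is therefore continuous in $\lambda$. It is 0 at $\lambda=L$. At $\lambda=\lambda_c$ it is at least 1, as the choice $z=z_c$ shows.

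Fix $\lambda\le\lambda_c$ at which the maximum equals 1, and write $\kappa(z)=\kappa_\lambda(z)$. Since $\lambda<\lambda_s$, we have $\kappa(L/2)<1$. Hence there is $z_1<L/2$ such that
$$\kappa(z)\kappa(\bar z)\le1\ \text{ for all }z,\qquad\text{with equality at }z_1\text{ and }\bar z_1.\tag{10}$$
As $2\bar z_1<\lambda$, the function $\kappa(z)$ and the associated minimizer $y(z)$ are positive and smooth on a neighborhood of $[z_1,\bar z_1]$.

*Step 2: derivatives in $z$.* Put $s=y+z$, $\mu=\mu_{\kappa(z)}$, and
$$\psi_-(\tau)=\frac{\sinh(y-\tau)}{\sinh s},\qquad\psi_+(\tau)=\frac{\sinh(\tau+z)}{\sinh s},\qquad A_\pm=\int_{-z}^y\psi_\pm\operatorname{sech}(\tau+L)\,d\tau .$$
The difference $\psi_--\psi_+$ is odd about the midpoint of $[-z,y]$ and positive on the left half. Since $\operatorname{sech}(\tau+L)$ strictly decreases on this interval, $0<A_+<A_-$.

Differentiate (7) in $z$ with $\psi$ held fixed, and then substitute $\psi=\psi_-$ and $\psi=\psi_+$. This gives
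$$\kappa'=-\frac{\mu(-z)}{A_-},\qquad y'=\frac{A_+}{A_-}\,\frac{\mu(-z)}{\mu(y)}.\tag{11}$$
We also have $\partial_z\psi_-=-\psi_-\coth s$ and $\partial_y\psi_-=\psi_+/\sinh s$, so
$$A_-'=\operatorname{sech}\bar z-A_-\coth s+\frac{A_+y'}{\sinh s}.\tag{12}$$

Define
$$P=\cosh\bar z+\kappa\cosh z,\qquad\theta=\frac{\kappa\cosh z}P,\qquad Q=PA_- .$$
Because $\mu(-z)=P/(\cosh z\cosh\bar z)$, the first equation in (11) reads
$$-\frac{\kappa'}\kappa=\frac1{\theta(1-\theta)Q}.\tag{13}$$
The values of $\theta/(1-\theta)$ at $z$ and $\bar z$ have product $\kappa(z)\kappa(\bar z)$. So (10) says that
$$\theta(z)+\theta(\bar z)\le1,\qquad\text{with equality at }z=z_1.\tag{14}$$
Since $z_1$ maximizes the product in (10), $\kappa'/\kappa$ has the same value at $z_1$ and $\bar z_1$. By (13) and (14),
$$Q(z_1)=Q(\bar z_1).\tag{15}$$

*Step 3: a strict decrease of $Q$.* In $Q'=P'A_-+PA_-'$, the term $\kappa'A_-\cosh z=-P\operatorname{sech}\bar z$ cancels the contribution of the first term of (12). What remains is
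$$\frac{Q'}Q=\theta\tanh z-(1-\theta)\tanh\bar z-\coth s+\Big(\frac{A_+}{A_-}\Big)^2\frac{\mu(-z)}{\mu(y)\sinh s}.\tag{16}$$
Introduce the positive numbers
$$G_0=\frac{\cosh y}{\cosh z}=\cosh s-\tanh z\sinh s,\qquad G_1=\frac{\cosh(y+L)}{\cosh\bar z}=\cosh s+\tanh\bar z\sinh s .$$
A harmonic mean is at most the corresponding arithmetic mean, so
$$\frac{\mu(-z)}{\mu(y)}=\Big(\frac{1-\theta}{G_0}+\frac\theta{G_1}\Big)^{-1}\le(1-\theta)G_0+\theta G_1 .$$
Inserting this and $A_+<A_-$ into (16) yields
$$Q'/Q<(2\theta-1)(\tanh z+\tanh\bar z).$$
Integrate, pair $z$ with $\bar z$, and apply (14):
$$\ln\frac{Q(\bar z_1)}{Q(z_1)}<\int_{z_1}^{\bar z_1}\big[\theta(z)+\theta(\bar z)-1\big](\tanh z+\tanh\bar z)\,dz\le0 .$$
This contradicts (15). ∎

### C. Comparison of the Mutual Informations

**Lemma 3.** *If $a\ne b$ and $0<t\le1/2$, then $I(t)+I(1-t)<2I_s(t)$.*

*Proof.* Put $k=1-a-b$, $\xi_0=\ln\frac{1-a}b$ and $\xi_1=\ln\frac{1-b}a$. The $\xi_i$ are positive and distinct, and their mean is $L$. From
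$$I(t)=h(a+kt)-(1-t)h(a)-t\,h(b)\tag{17}$$
we obtain
$$\frac d{dt}\big[I(t)+I(1-t)\big]=k\,[\gamma(\xi_0)+\gamma(\xi_1)],\qquad\gamma(\xi)=\ln\frac{(1-t)e^\xi+t}{te^\xi+1-t}.$$

Let $t<1/2$ and $v=\ln\frac{1-t}t$. Then $\gamma(0)=0$ and $\gamma'(\xi)=\sinh v/(\cosh\xi+\cosh v)$, so $\gamma$ is positive and concave for $\xi>0$. Moreover,
$$\frac1k=1+\frac1{e^{\xi_0}-1}+\frac1{e^{\xi_1}-1}$$
is strictly convex in $(\xi_0,\xi_1)$. Replacing both $\xi_i$ by $L$ therefore strictly increases the derivative. Integrating from $t=0$ proves the claim. ∎

### D. The Worst Channel for a Uniform Source

**Theorem 2.** *Let the source be uniform and the channel nondegenerate, and let*
$$p=\frac{\sqrt{ab}}{\sqrt{ab}+\sqrt{(1-a)(1-b)}}.$$
*Then $\Delta(a,b)\le\Delta(p,p)$, with equality only if $a=b$. Consequently, the largest loss of a uniform source over all binary correlation channels is $\Delta^*$.*

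*Proof.* Let $a\ne b$. By Lemmas 1 and 2, $\Delta(a,b)=\Gamma(\lambda)$ for some $\lambda\ge\lambda_s$. By (9), $\delta<p$.

For the symmetric channel, $\varphi_\lambda$ is symmetric about $1/2$, so its envelope at $1/2$ equals its minimum. Since $\lambda\ge\lambda_s$, this minimum is attained at a point $d$ of the left piece. Thus
$$\Gamma_s(\lambda)=C(\lambda)+\lambda d-h(d)+I_s(d).$$
For the channel $(a,b)$, take $T$ uniform on $\{d,1-d\}$. By (2), (5) and Lemma 3,
$$\Gamma(\lambda)\le C(\lambda)+\lambda d-h(d)+\frac{I(d)+I(1-d)}2<\Gamma_s(\lambda)\le\Delta(p,p).$$
The bound $\Delta^*$ extends to degenerate channels by Section III-A. ∎

The symmetric loss is easily evaluated. The point $d$ above satisfies $h'(d)=\lambda+I_s'(d)>\lambda$. Hence $d<\delta$, and $\Gamma_s$ decreases beyond $\lambda_s$. At $\lambda_s$, the three contacts are $d$, $1/2$ and $1-d$. In agreement with [1], this gives
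$$\Delta(p,p)=D\big(p\,\|\,\delta(\lambda_s)\big),\qquad\lambda_s=\min_{0\le d<p}\frac{h(p*d)-h(d)}{p-d}.\tag{18}$$
At the maximizer $p\approx0.227$ reported in [4], formula (18) gives $\lambda_s\approx2.0685$ and a loss of about 0.0764 bit. No proof here depends on the numerical value of $\Delta^*$.

## V. Rate-Loss Assessment Under Other Constraints

### A. Fixed Average Crossover

Let $Z(u)=h(u*u)-h(u)$. The maximum of $Z$ is the 0.22 bit bound of [2]. Define
$$c=\max_{0<u<1/2}\frac{Z(u)}{1-2u}.$$
The ratio is positive and vanishes at both ends of the interval, so the maximum exists. Numerically, $c\approx0.305$ bit, attained near $u=0.18$.

**Theorem 3.** *Let the source be uniform and $0<\varepsilon<1/2$. Let $M(\varepsilon)$ be the supremum of $\Delta(a,b)$ subject to $(a+b)/2=1/2-\varepsilon$. Then*
$$M(\varepsilon)\le c\varepsilon+2\varepsilon^2\ln2,\qquad\lim_{\varepsilon\to0}\frac{M(\varepsilon)}\varepsilon=c,\qquad\Delta(\tfrac12-\varepsilon,\tfrac12-\varepsilon)\le4\varepsilon^2\ln2 .$$
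*In particular, the ratio of the worst loss to the symmetric loss tends to infinity as $\varepsilon\to0$.*

*Proof.* For the upper bounds, let $U$ be the output of a symmetric channel with input $X$ and crossover $\delta$. Given $Y=y$, its rate is $h(e_y*\delta)-h(\delta)$ and its distortion is $\min(e_y,\delta)$. Subtracting (3) gives
$$\Gamma(\lambda)\le\sum_yw_y\big[h(e_y*\delta)-h(\max(e_y,\delta))\big]\le\sum_yw_yZ(e_y).\tag{19}$$
The second inequality holds because the bracket increases in $\delta$ up to $e_y$ and then decreases, by data processing.

Take $a\le b$. Then $w_0\ge1/2$, and $w_y(1-2e_y)=\varepsilon$ for both values of $y$. The term $y=1$ in (19) is at most $c\varepsilon$. Since
$$Z(u)\le\ln2-h(u)\le(1-2u)^2\ln2,$$
the term $y=0$ is at most $2\varepsilon^2\ln2$. When $a=b$, the latter bound applies to both terms.

For the lower bound, choose $\lambda$ so that $\delta$ attains the maximum defining $c$. For small $\varepsilon$, put
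$$w=\frac\varepsilon{1-2\delta},\qquad a=2w\delta,\qquad b=1-2w(1-\delta).$$
The average crossover is $1/2-\varepsilon$. Also $e_1=\delta$, and $e_0\to1/2$ as $\varepsilon\to0$.

Let $g=f_\lambda+C(\lambda)$. By (1), $g$ is continuous and nonnegative, and it vanishes only at $\delta$ and $1-\delta$. For an optimal $U$, equations (2) and (5) give
$$\Gamma(\lambda)=E\varphi_\lambda(T)+C(\lambda)=E\,g\big(P(X=1|U,Y)\big).\tag{20}$$
As $\varepsilon\to0$, $\varphi_\lambda\to f_\lambda$ uniformly, and $\Gamma(\lambda)\to0$ by the upper bound. Thus $Eg(T)\to0$. Since $ET=1/2$, the law of $T$ converges to the uniform law on $\{\delta,1-\delta\}$.

Keep only the event $Y=1$ in (20). Its probability given $U$ is $2w\,(T*\delta)$, so
$$\frac{\Gamma(\lambda)}w\ge2E\Big[(T*\delta)\,g\Big(\frac{T(1-\delta)}{T*\delta}\Big)\Big]\longrightarrow(\delta*\delta)\,g(\tfrac12)+(1-\delta*\delta)\,g\Big(\frac{\delta^2}{1-\delta*\delta}\Big).$$
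The limit equals $\lambda\delta+C(\lambda)-2h(\delta)+h(\delta*\delta)$. This is $Z(\delta)$, because $\lambda\delta+C(\lambda)=h(\delta)$. Finally, $wZ(\delta)=c\varepsilon$. ∎

The claim of [4] also fails for moderate asymmetry. We verify that $\Delta(0.3,0.5)>\Delta(0.4,0.4)$. For $r>0$, let
$$x_0(r)=(1-a)\ln\Big(1+\frac{rb}{1-a}\Big)+a\ln\Big(1+\frac{r(1-b)}a\Big),$$
$$x_1(r)=b\ln\Big(1+\frac{1-a}{rb}\Big)+(1-b)\ln\Big(1+\frac a{r(1-b)}\Big).$$
These are the expected logarithmic losses, given $X=0$ and $X=1$, of the posterior computed from prior odds $r$. Gibbs' inequality gives $h(t)-I(t)\le(1-t)x_0(r)+t\,x_1(r)$ for all $t$ and $r$.

Take $(a,b)=(0.3,0.5)$ and $\lambda=5/6$. On each piece we obtain $\varphi_\lambda(t)\ge-(1-t)\beta_0-t\beta_1$, with the following values rounded upward.

| Piece | $r$ | $\beta_0$ | $\beta_1$ |
|---|---|---|---|
| left | 0.42 | $x_0\le0.34285$ | $x_1-\lambda\le0.34349$ |
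| middle | 0.84 | $x_0-\lambda a\le0.34165$ | $x_1-\lambda b\le0.34325$ |
| right | 2.38 | $x_0-\lambda\le0.34277$ | $x_1\le0.34373$ |

The column maxima give $\breve\varphi_\lambda(1/2)\ge-0.34329$. Both $e_y$ exceed $\delta$, and $C(5/6)>0.36088$. Hence $\Delta(0.3,0.5)>0.0175$ nat. On the other hand, taking $d=0.305$ in (18) gives $\lambda_s<0.7902$ for $p=0.4$, and so $\Delta(0.4,0.4)<0.0173$ nat.

### B. Biased Sources

**Theorem 4.** *Over all binary sources and binary correlation channels,*
$$\Delta^*<\sup_{\pi,a,b}\Delta_\pi(a,b)\le\ln\frac{15}{14}.$$
*The upper bound is less than 0.1 bit.*

*Proof of the lower bound.* By (18) and (19), $\Delta(p,p)$ is continuous and positive on $(0,1/2)$ and vanishes at both ends. Let $p$ be a maximizer, and fix $\lambda=\lambda_s$.

Consider the channels $(p-\eta,p+\eta)$, and write $\varphi^\eta$ for their functions $\varphi_\lambda$. Since $\delta<p$, we can fix $\pi<1/2$ so close to $1/2$ that both $e_y$ exceed $\delta$ for all small $\eta$. Then $\Gamma(\lambda)=C(\lambda)+\breve\varphi^\eta(\pi)$.

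The minimum of $\varphi^0$ is $\Delta^*-C(\lambda)$, and it is attained exactly at $d$, $1/2$ and $1-d$. Near these points, $\varphi^\eta(t)$ is smooth in $(\eta,t)$. By (17), its $\eta$-derivatives there at $\eta=0$ are $\chi$, $0$ and $-\chi$, where
$$\chi=2(1-2d)\operatorname{artanh}(1-2p)-2\operatorname{artanh}\big((1-2d)(1-2p)\big).$$
Strict convexity of $\operatorname{artanh}$ on $(0,1)$ gives $\chi>0$.

These three derivatives agree with the affine function $m(t)=\chi(1-2t)/(1-2d)$. As $\eta\to0$, the minimizers of $\varphi^\eta-\eta m$ approach the three contacts. Therefore
$$\min_t\,[\varphi^\eta(t)-\eta\,m(t)]\ge\Delta^*-C(\lambda)-o(\eta).$$
It follows that $\Gamma(\lambda)\ge\Delta^*+\eta\,m(\pi)-o(\eta)$. Since $m(\pi)>0$, this exceeds $\Delta^*$ for small $\eta>0$.

*Proof of the upper bound.* We may assume that the channel is nondegenerate. Its two rows have log-odds differing by $2L$. Their divergence, in either order, is for some real $\alpha$ equal to
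$$\int_0^L[\tanh\alpha-\tanh(\alpha-r)]\,dr\le\int_0^L2\tanh\frac r2\,dr=4\ln\cosh\frac L2=:K.$$
Using either row as the reference output law gives $I(t)\le K\min(t,1-t)$. Thus $\varphi_\lambda\le f_{\lambda+K}$. By (5), Jensen's inequality and (2),
$$\Gamma(\lambda)\le\breve f_{\lambda+K}(\pi)-\breve f_\lambda(\pi)\le\int_\lambda^{\lambda+K}\delta(r)\,dr=-\ln\big[1-\delta(\lambda)(1-e^{-K})\big].$$
By Lemmas 1 and 2, only $\lambda\ge\lambda_s$ need be considered. It remains to show that $\delta(\lambda_s)(1-e^{-K})\le1/15$.

Put $x=e^{-L}$ and $u=1-x$. Apply (7) with $\psi=e^{-\tau}$, using $y\ge L/2$:
$$\lambda_s\ge\int_{-L/2}^{L/2}e^{-\tau}\mu_1(\tau)\,d\tau=L-\frac{\ln(1-xu)}x\ge L+u+\frac{xu^2}2 .$$
Hence $e^{\lambda_s-L}\ge e^u+xu^2/2\ge1+u+\frac23u^2$. With $v=\tanh(L/2)$, this gives
$$\delta(\lambda_s)\le\frac x{2+\frac23u^2}=\frac{1-v^2}{2+4v+\frac{14}3v^2}\le\frac{1-v^2}{10v}.$$
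Since $1-e^{-K}=v^2(2-v^2)$, the product is at most $v(1-v^2)(2-v^2)/10$. On $[0,1]$, the numerator is largest at $v^2=(9-\sqrt{41})/10$, where it is below $0.66$. The product is therefore below $1/15$. ∎

## VI. Conclusion

For a uniform binary source with binary side information and Hamming distortion, symmetric correlation maximizes the rate loss at every fixed odds ratio. This proves that the worst symmetric channel is the worst binary channel. The corresponding statement at fixed average crossover fails by an unbounded factor, and biased sources can exceed the uniform maximum.

Two questions remain open. We have not determined the average crossover probabilities for which the symmetric channel is worst. We have also only placed the worst loss of a biased source between $\Delta^*$ and 0.1 bit.

## References

[1] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, pp. 1–10, 1976.

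[2] R. Zamir, "The rate loss in the Wyner-Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2073–2084, 1996.

[3] N. Deligiannis, A. Sechelea, A. Munteanu, and S. Cheng, "The no-rate-loss property of Wyner-Ziv coding in the Z-channel correlation case," *IEEE Commun. Lett.*, vol. 18, no. 10, pp. 1675–1678, 2014.

[4] A. Sechelea, S. Cheng, A. Munteanu, and N. Deligiannis, "Binary rate distortion with side information: The asymmetric correlation channel case," arXiv:1510.07517, 2015.

[5] A. Sechelea, A. Munteanu, S. Cheng, and N. Deligiannis, "On the rate-distortion function for binary source coding with side information," *IEEE Trans. Commun.*, vol. 64, no. 12, 2016. (Described from memory; no proof above depends on it.)

[6] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, pp. 493–501, 1975.

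[7] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[8] D. Tang and J. Chen, "On the cardinality of optimal representations in the binary-source information bottleneck," arXiv:2610.06627, 2026.
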